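\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{\LARGE \bf The Price of Safety for Every Disturbance Sequence\\ in Self-Tuning Tube-based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
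\maketitle

\begin{abstract}
Adaptive tube controllers built on least-squares confidence sets are guaranteed to be safe only if the disturbances follow a stochastic model. We determine the cost of removing this proviso. We require that, for every fixed bounded disturbance sequence, the constraints hold at all times with probability $1-\delta$ over the controller's own randomization. Regret is measured under i.i.d.\ noise, against the best robustly safe nonlinear controller that knows the dynamics. We assume a strictly feasible initial tube and a regular noise density supported strictly inside the disturbance bound. Let $T$ be the horizon, let $d$ be the number of states and inputs, and let $L=\log(1/\delta)$ lie between $(d+4)\log T$ and a small multiple of $T$. At every controllable linear system, the optimal regret equals $\min_s\{L/s^2+T\varphi(s)+Ts^2\}$ up to constant factors and an additive $O(\sqrt{TL})$, where $\varphi(s)$ is the known-model cost of inflating the disturbance bound by a factor $1+s$. A single controller, given the noise density, attains this value at all such systems. Whenever the slack in the disturbance bound has a cost, the optimal regret is of order $T^{2/3}L^{1/3}$, and every safe deterministic controller has linear regret. Every exponent in $(1/2,2/3]$ occurs for some convex constraint set.
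\end{abstract}

\section{Introduction}

Robust Model Predictive Control (MPC) guarantees that constraints hold for every disturbance sequence in a given set. Adaptive schemes based on set membership \cite{lorenzen,lu} keep this guarantee while learning the dynamics. However, their parameter sets need not converge when the disturbance bound is conservative, as it usually is.

Tranos, Russo and Proutiere \cite{tranos22} proposed to build the tube from a least-squares confidence set instead. Their Self-Tuning Tube-based MPC (STT-MPC) learns even under a conservative bound, and they asked how much must be paid for learning, suggesting a regret of order $\sqrt T$. The change of estimator also changes the guarantee. The tube still covers every disturbance in the set, but the confidence set is justified only for stochastic noise. A disturbance correlated with the regressors biases the estimate, and the tube is then designed for the wrong system.

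This raises two questions. Can a controller learn under a conservative bound and remain safe for every disturbance sequence? If so, what is the smallest regret at a given system? We answer both. The regret turns out to be governed by one convex function, which is defined by robust control with known dynamics.

\medskip
\noindent
{\bf Contributions.} We consider linear systems of any dimension, with quadratic cost and compact convex constraints. We assume a strictly feasible initial tube, and a nominal i.i.d.\ noise whose density is regular and supported strictly inside the disturbance set $\set W$. A controller is $\delta$-safe if, for each fixed sequence in $\set W$, it ever violates the constraints with probability at most $\delta$. Let $\varphi(s)$ be the increase in the optimal known-model average cost when $\set W$ is replaced by $(1+s)\set W$, and let $L=\log(1/\delta)$. We show the following.

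(i) For $\delta\le1/T$, one $\delta$-safe controller has regret at most a constant times
$$\Psi=\min_s\{L/s^2+T\varphi(s)+Ts^2\}$$
at every controllable system. It is given $T$ and the nominal density, but not $\varphi$ (Theorems \ref{thm:safe} and \ref{thm:upper}).

(ii) For $e^{-T}\le\delta\le T^{-(d+4)}$ and large $T$, every $\delta$-safe controller has regret at least $c\Psi-O(\sqrt{TL})$ (Theorem \ref{thm:lower}). This holds at each individual system, even for a controller designed to perform well at that system alone.

(iii) If the slack in $\set W$ has any cost, then $\Psi$ is of order $T^{2/3}L^{1/3}$, and all safe deterministic controllers have linear regret (Corollary \ref{cor:rates}). For controllable systems, this rate is attained up to a factor $\log^2T$ without knowing the density (Theorem \ref{thm:unknown}). Other convex constraint sets give every exponent in $(1/2,2/3)$ (Proposition \ref{prop:example}).

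The controllers use exact dynamic programming, and we make no claim of computational efficiency.

\medskip
\noindent
{\bf Notations.} Norms are Euclidean for vectors and spectral for matrices, and $\oplus$ is the Minkowski sum. For a set $\set Z$ of state-input pairs, $\Pi\set Z$ is its projection on the state. We write $\osc f=\sup f-\inf f$. The letters $c,C$ denote positive constants that may change from line to line. They depend on the problem data and on the true system, but not on any horizon, on $\delta$, or on the controller. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Related Work}

Set-membership MPC \cite{lorenzen,lu} is safe for all bounded disturbances. The convergence of its parameter sets has been established when the noise comes arbitrarily close to its bound \cite{lu,lisme}. The statistical alternative of \cite{tranos22} is developed further in \cite{tranos23}, which studies regret against an oracle tube MPC, and in \cite{lei}, which uses homothetic tubes.

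For the constrained linear quadratic regulator, \cite{dean} gives finite-sample guarantees and \cite{li} proves $\tilde O(T^{2/3})$ regret against safe linear policies. The rate $\tilde O(\sqrt T)$ is obtained in \cite{schiffer} for scalar systems against truncated linear policies, and in \cite{hutchinson} in any dimension under chance constraints. In all these works the probability of safety is computed under stochastic noise, so our lower bound does not contradict them. In particular, \cite{schiffer} shows that active constraints speed up learning by making the feedback nonlinear. We show that this excitation cannot certify safety for arbitrary sequences. Safety under adversarial disturbances is studied for known dynamics in, e.g., \cite{jiang}.

Our estimator rests on a classical idea: a random input identifies a system under any noise that is independent of it \cite{goldenshluger,campi}. The same idea gives $\tilde O(T^{2/3})$ regret in unconstrained nonstochastic control \cite{hazan}. Lemma \ref{lem:ce} is a constrained counterpart of the second-order bound for certainty equivalence in \cite{mania}.

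The lower bound uses a change of measure in the manner of \cite{lai}. As in \cite{simchowitz}, low regret forces the trajectory to stay near the optimal one, and this limits information. The closest lower bound for safe control is that of \cite{saligrama}, which shows that a controller needs information of order $\log(1/\delta)$ before it may abandon feasibility under an alternative model. There, the constraints prevent informative experiments. Here, such experiments are always available, and the obstacle is a disturbance that imitates the optimal closed loop.

\section{Model, Objective, and Approach}

\subsection{Model and assumptions}

Let $z_t=(x_t,u_t)\in\RR^{d_x}\times\RR^{d_u}$ and $d=d_x+d_u$. The system is
\begin{equation}
x_{t+1}=\ts z_t+w_t,\qquad x_0=0,
\end{equation}
where $\ts=[A\ B]$ is unknown. The disturbances satisfy $w_t\in\set W$, and the constraint is $z_t\in\set C$ for all $t\ge0$. The sets $\set W$ and $\set C$ are known, compact and convex, and each contains a neighborhood of the origin. The stage cost is $\ell(z)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

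\begin{assumption}[Prior knowledge]\label{ass:prior}
The parameter $\ts$ is an interior point of a known compact set $\Theta_0\subset\RR^{d_x\times d}$.
\end{assumption}

\begin{assumption}[Initial tube]\label{ass:tube}
We know a gain $K$, a compact convex set $\set S\ni0$ and $r\in(0,1)$ such that $\set Z_0=\{(x,Kx+v):x\in\set S,\norm v\le r\}$ satisfies $\set Z_0\subset(1-r)\set C$ and
$$\theta\set Z_0\oplus(1+2r)\set W\subset\set S\quad\text{for all }\theta\in\Theta_0.$$
\end{assumption}

This is a strict form of the terminal condition of tube MPC, with room for an excitation signal.

\begin{assumption}[Nominal noise]\label{ass:noise}
The nominal noise is i.i.d.\ with a density $p$ supported in $\rho_0\set W$, where $\rho_0<1$. The function $p^{1/3}$ is Lipschitz on $\RR^{d_x}$.
\end{assumption}

An example is $p(w)\propto(b^2-\norm w^2)_+^3$ for small $b$. The nominal noise is used only to measure performance. Assumptions \ref{ass:prior}--\ref{ass:noise} are in force throughout.

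\subsection{Safety and regret}

A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and of a random seed $\xi$.

\begin{definition}
A controller is \emph{$\delta$-safe} if, for every $\theta\in\Theta_0$ and every deterministic sequence $(w_t)$ in $\set W$, its trajectory on the system $\theta$ satisfies $\PP[z_t\in\set C\ \forall t\ge0]\ge1-\delta$.
\end{definition}

The guarantee extends to all $\set W$-valued disturbance processes that are independent of $\xi$. A deterministic controller that is $\delta$-safe for some $\delta<1$ is $0$-safe.

Call $\set Z\subset\set C$ \emph{$(\theta,\rho)$-invariant} if $\theta\set Z\oplus\rho\set W\subset\Pi\set Z$. Unions, convex hulls and closures preserve this property. Hence there is a largest such set $\set Z(\theta,\rho)$, which is compact and convex (cf.\ \cite{bertsekas}). A deterministic controller that satisfies the constraints for all sequences in $\rho\set W$ keeps $z_t$ in $\set Z(\theta,\rho)$, because its reachable pairs form an invariant set. Conversely, any feedback that selects pairs in $\set Z(\theta,\rho)$ satisfies the constraints for all such sequences.

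Let $\set Z$ be compact, convex and $(\theta,\rho)$-invariant with $\rho>\rho_0$. On $\Pi\set Z$, define $V^0=0$ and
\begin{equation}\label{eq:dp}
V^{j+1}(x)=\min_{u:\,z=(x,u)\in\set Z}\ \ell(z)+\EE V^j(\theta z+w),
\end{equation}
where $w\sim p$. The optimal average cost $J(\theta,\set Z)=\lim_jV^j/j$ exists and does not depend on $x$ (Lemma \ref{lem:value}). Put $J_\theta(\rho)=J(\theta,\set Z(\theta,\rho))$. The regret of a controller under the nominal noise is
$$\Reg_T=\EE\sum_{t<T}\ell(z_t)-TJ_{\ts}(1).$$
This benchmark is at least as demanding as any robustly feasible tube MPC that knows $\ts$. Finally, with $L=\log(1/\delta)$, define
\begin{align}
\varphi(s)&=J_{\ts}(1+s)-J_{\ts}(1),\\
\Psi&=\min_{0<s\le r}\Big\{\frac L{s^2}+T\varphi(s)+Ts^2\Big\}.\label{eq:psi}
\end{align}

\subsection{General approach}

The three terms in \eqref{eq:psi} have separate origins. Certifying the model to accuracy $s$, without trusting the noise, takes about $L/s^2$ steps of random excitation. The remaining error is absorbed by inflating the tube, which costs about $\varphi(s)$ per step. Optimizing for a slightly wrong model costs about $s^2$ per step. Algorithm \ref{alg:main} estimates $\varphi$ online and stops exciting once the first term exceeds the other two. Section \ref{sec:design} specifies its components and Section \ref{sec:analysis} analyzes it.

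\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$T\ge2$; $\delta\in(0,1/T]$; $\Theta_0$, $K$, $r$, $p$, $\rho_0$}
\For{$n=1,\dots,T$}{
Apply $u_{n-1}=Kx_{n-1}+\zeta_{n-1}$\;
Compute $\hat\theta_n$ and $s_n$ from \eqref{eq:iv}\;
\lIf{\eqref{eq:stop} holds or $n=T$}{$\tau\gets n$; break}
}
\lIf{$\tau=T$}{apply $u_t=Kx_t$ for all $t\ge T$}
\Else{
$\hat{\set Z}\gets\set Z(\hat\theta_\tau,1+s_\tau)$\;
Apply the optimal $(T-\tau)$-step feedback of \eqref{eq:dp} for $(\hat\theta_\tau,\hat{\set Z})$, then repeat its last stage\;
If ever $x_t\notin\Pi\hat{\set Z}$, use $u_t=Kx_t$ from then on\;
}
\caption{Randomized self-tuning tube control}
\label{alg:main}
\end{algorithm}

\section{Randomized Self-Tuning Tubes}\label{sec:design}

\subsection{Maximal tubes}

Let $\beta$ be $\max_{z\in\set C}\norm z$ divided by the radius of a centered ball contained in $\set W$. Then $\norm\Delta\le s/\beta$ implies $\Delta\set C\subset s\set W$.

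\begin{lemma}\label{lem:sets}
Let $\theta,\theta'\in\Theta_0$, and let all radii lie in $(0,1+2r]$.

(i) $\set Z(\theta,\rho)$ contains $\set Z_0$ and decreases with $\rho$. For $\lambda\in[0,1]$,
$$\lambda\set Z(\theta,\rho)\oplus(1-\lambda)\set Z(\theta,\rho')\subset\set Z(\theta,\lambda\rho+(1-\lambda)\rho').$$

(ii) If $\norm{\theta-\theta'}\le s/\beta$, then $\set Z(\theta,\rho+s)\subset\set Z(\theta',\rho)$.

(iii) If $\theta'=(1+\epsilon)\theta$ with $\epsilon\in(0,1]$, then $\set Z(\theta',1)\subset\set Z(\theta,1+r\epsilon)$.
\end{lemma}

\begin{proof}
Part (i) follows from Assumption \ref{ass:tube} and the convexity of $\set C$ and $\set W$. Part (ii) follows from $\theta'z\in\theta z+s\set W$. For (iii), let $z\in\set Z(\theta',1)$. The convex set $\Pi\set Z(\theta',1)$ contains $\theta'z+\set W$, and it contains $\set S\supset(1+2r)\set W$. Combining these two sets with weights $1/(1+\epsilon)$ and $\epsilon/(1+\epsilon)$ shows that it contains $\theta z+(1+\frac{2r\epsilon}{1+\epsilon})\set W$.
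\end{proof}

Convex combinations of trajectories driven by the same noise are trajectories. By (i), $J_\theta$ is therefore convex and nondecreasing on $(\rho_0,1+2r]$. In particular, $0\le\varphi(s)\le Cs$.

We will also use the following fact. For $a\ge1$ and $\theta\in\Theta_0$, the feedback $u=Kx$ keeps the state in $a\set S$ under all disturbances in $\set W$. Thus a trajectory that stays in $\set C$ until it switches permanently to this feedback is bounded by a constant.

\subsection{Confidence sets from the excitation}

Let $\zeta_t$, $t\ge0$, be i.i.d.\ and uniform on $\{\pm\sigma\}^{d_u}$, where $\sigma=r/\sqrt{d_u}$, and set $\zeta_t=0$ for $t<0$. We use $g_t=(\zeta_t,\dots,\zeta_{t-d_x})$ as an instrument. Let
$$M_n=\sum_{t<n}z_tg_t^\top,\qquad Y_n=\sum_{t<n}x_{t+1}g_t^\top.$$
Put $k=d_xd_u(d_x+1)$, $\bar w=\max_{w\in\set W}\norm w$ and $b_n=\sigma\bar w\sqrt{2kn\log(2kT/\delta)}$. Define
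\begin{equation}\label{eq:iv}
\hat\theta_n\in\arg\min_{\theta\in\Theta_0}\norm{Y_n-\theta M_n},\qquad s_n=\frac{2\beta b_n}{\sigma_d(M_n)}.
\end{equation}
Here $\sigma_d$ is the $d$-th singular value, and $s_n=\infty$ if it vanishes.

\begin{lemma}\label{lem:iv}
Apply $u_t=Kx_t+\zeta_t$, $t<T$, to a system $\theta=[A\ B]\in\Theta_0$, with any fixed disturbance sequence in $\set W$. Let $\delta\le1/T\le1/2$.

(i) With probability at least $1-\delta$, $\norm{\hat\theta_n-\theta}\le s_n/\beta$ for all $n\le T$.

(ii) If $(A,B)$ is controllable, then with probability at least $1-\delta$, $s_n\le C\sqrt{L/n}$ whenever $CL\le n\le T$.
\end{lemma}

\begin{proof}
Each of the $k$ entries of $Y_n-\theta M_n=\sum_{t<n}w_tg_t^\top$ is a sum of independent centered variables bounded by $\sigma\bar w$. By Hoeffding's inequality and a union bound, $\norm{Y_n-\theta M_n}\le b_n$ for all $n\le T$ with probability at least $1-\delta$. Then $\norm{(\hat\theta_n-\theta)M_n}\le2b_n$, which gives (i).

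For (ii), note that $z_t\in\set Z_0$, and let $\Phi=A+BK$. For $t\ge d_x$, the conditional mean of $z_tg_t^\top$ given $(\zeta_i)_{i<t-d_x}$ is
$$\bar M=\sigma^2\begin{bmatrix}I&0\\K&I\end{bmatrix}\begin{bmatrix}0&B&\Phi B&\cdots&\Phi^{d_x-1}B\\I&0&0&\cdots&0\end{bmatrix}.$$
This matrix has rank $d$, since feedback preserves controllability. Along each residue class of $t$ modulo $d_x+1$, the terms $z_tg_t^\top-\bar M$ are bounded martingale differences. By Azuma's inequality, with probability at least $1-\delta$ we have $\norm{M_n-n\bar M}\le C\sqrt{nL}$ for all $n\le T$. Thus $\sigma_d(M_n)\ge cn$ for $n\ge CL$, while $b_n\le C\sqrt{nL}$.
\end{proof}

\subsection{The stopping rule}

Let $\bar s=\min\{r/5,(1-\rho_0)/12\}$. When $s_n\le\bar s$, we estimate the cost of the current uncertainty by
$$\hat\varphi_n=J_{\hat\theta_n}(1+3s_n)-J_{\hat\theta_n}(1-s_n)\ge0.$$
The excitation stops as soon as
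\begin{equation}\label{eq:stop}
s_n\le\bar s\quad\text{and}\quad n\ge T(\hat\varphi_n+s_n^2).
\end{equation}

\section{Analysis}\label{sec:analysis}

We first prove safety. We then study how the constrained problem responds to model errors, and use the results to prove both regret bounds.

\subsection{Safety}

\begin{theorem}\label{thm:safe}
Algorithm \ref{alg:main} is $\delta$-safe.
\end{theorem}

\begin{proof}
Fix $\theta\in\Theta_0$ and a disturbance sequence. Before time $\tau$ we have $z_t\in\set Z_0\subset\set C$, and this remains true forever if $\tau=T$. If $\tau<T$, then $x_\tau\in\set S\subset\Pi\hat{\set Z}$. The run agrees with that of Lemma \ref{lem:iv} up to time $\tau$. Hence, with probability at least $1-\delta$, either $\tau=T$ or
$$\theta\hat{\set Z}\oplus\set W\subset\hat\theta_\tau\hat{\set Z}\oplus(1+s_\tau)\set W\subset\Pi\hat{\set Z}.$$
In the latter case $z_t\in\hat{\set Z}\subset\set C$ for all $t\ge\tau$, by induction.
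\end{proof}

\subsection{Sensitivity of the constrained problem}

Let $\rho_0<\rho_1<\rho_2<1$ be equally spaced. Call $(\theta,\set Z)$ \emph{admissible} if $\norm\theta\le3\max_{\theta'\in\Theta_0}\norm{\theta'}$ and $\set Z$ is a compact, convex, $(\theta,\rho_2)$-invariant set containing $0$. Write $\set X=\Pi\set Z$ and
$$\set X^\circ=\{x:x+(\rho_2-\rho_1)\set W\subset\set X\}.$$
Then $\theta\set Z\oplus\rho_1\set W\subset\set X^\circ$, and in particular $0\in\set X^\circ$. Constants in this subsection are uniform over admissible pairs. For a horizon $N$, let $\kappa_t(x)$ be the minimizing input in the definition of $V^{N-t}(x)$.

\begin{lemma}\label{lem:value}
Let $(\theta,\set Z)$ be admissible.

(i) $J(\theta,\set Z)$ exists, and $|V^j(x)-jJ(\theta,\set Z)|\le C$ for all $j$ and all $x\in\set X$.

(ii) There are convex $C$-Lipschitz functions $h_0,\dots,h_N$ on $\RR^{d_x}$, with $h_t=V^{N-t}$ on $\set X^\circ$ and $h_N=0$, such that $F_t(y)=\EE h_{t+1}(y+w)$ has a $C$-Lipschitz gradient. The function
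$$a_t(z)=\ell(z)+F_t(\theta z)-h_t(x)$$
is nonnegative on $\set Z$ and vanishes at $(x,\kappa_t(x))$ for $x\in\set X^\circ$.
\end{lemma}

\begin{proof}
By induction, $V^j$ is convex and bounded on $\set X$, hence continuous on $\set X^\circ$. The minimum in \eqref{eq:dp} is therefore attained, and it is unique because $R\succ0$.

Every $x\in\set X^\circ$ is the center of a ball of fixed radius inside the bounded set $\set X$. So there is a constant $\lambda>0$ such that, for any $x'\in\set X$, we can write $x=\lambda x'+(1-\lambda)x''$ with $x''\in\set X$. By convexity, $V^j\le\lambda\inf V^j+(1-\lambda)\sup V^j$ on $\set X^\circ$. Since also $V^{j+1}\ge\inf V^j$, we get
$$\osc V^{j+1}\le\max_{\set C}\ell+(1-\lambda)\osc V^j.$$
Thus $\osc V^j\le C$. The recursion \eqref{eq:dp} is monotone and commutes with adding constants, so $\sup V^j$ is subadditive and $\inf V^j$ is superadditive in $j$. Fekete's lemma gives a number $J$ with $\inf V^j\le jJ\le\sup V^j$. This proves (i). The argument works for any $\rho_0<\rho_1<\rho_2$, which justifies the definition of $J_\theta(\rho)$ for all $\rho>\rho_0$.

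The bound on the oscillation bounds all subgradients of $V^{N-t}$ at points of $\set X^\circ$. Let $h_t$ be the supremum of the corresponding supporting affine functions. It is convex and $C$-Lipschitz, at most $V^{N-t}$ on $\set X$, and equal to $V^{N-t}$ on $\set X^\circ$. For $z\in\set Z$ we have $\theta z+w\in\set X^\circ$, so the claims on $a_t$ follow from \eqref{eq:dp}. Finally, $\nabla F_t(y)=\int\nabla h_{t+1}(x)p(x-y)dx$ is Lipschitz because $p$ is Lipschitz with compact support.
\end{proof}

Two relations will be used repeatedly. Consider a bounded adapted process with $x_0\in\set X^\circ$ and $x_{t+1}=\theta z_t+e_t+w_t$, where $w_t$ is the nominal noise and $e_t$ is known at time $t$. Telescoping gives
\begin{multline}\label{eq:id}
\sum_{t<N}\ell(z_t)=V^N(x_0)+\sum_{t<N}a_t(z_t)\\
+\sum_{t<N}\big[F_t(\theta z_t+e_t)-F_t(\theta z_t)\big]+\set M.
\end{multline}
Here $\set M=\sum_{t<N}[h_{t+1}(x_{t+1})-F_t(\theta z_t+e_t)]$ is a sum of bounded martingale differences, so $\EE\set M=0$ and $\EE|\set M|\le C\sqrt N$. Since $a_t$ is Lipschitz on bounded sets, we also have $a_t(z_t)\ge-C\dist(z_t,\set Z)$.

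Next, put $\cost(z)=\EE\sum_{t<N}\ell(z_t)$ and $D(z,y)=\EE\sum_{t<N}\norm{z_t-y_t}^2$. By strong convexity of $\ell$, there is $\mu>0$ such that
\begin{equation}\label{eq:mid}
\cost\Big(\frac{z+y}2\Big)\le\frac{\cost(z)+\cost(y)}2-\mu D(z,y).
\end{equation}

\begin{lemma}\label{lem:ce}
Let $(\theta,\set Z)$ be admissible, and fix $N$ and $x_0\in\set X^\circ$. There is a linear functional $\Gamma$ such that the following hold on the system $\theta+\Delta$ whenever $\norm\Delta\le s/\beta$ and $s\le\bar s$.

(i) Every adapted $\set Z$-valued trajectory from $x_0$ costs at least $V^N(x_0)+\Gamma(\Delta)-CNs^2$.

(ii) The feedback $(\kappa_t)$ designed for $\theta$ keeps $z_t$ in $\set Z$ and costs at most $V^N(x_0)+\Gamma(\Delta)+CNs^2$.
\end{lemma}

\begin{proof}
Let $y$ be the optimal trajectory on the system $\theta$. Put $V=V^N(x_0)=\cost(y)$ and $\Gamma(\Delta)=\EE\sum_t\nabla F_t(\theta y_t)^\top\Delta y_t$. Let $z$ be as in (i), driven by the same noise, and put $D=D(z,y)$. For $\lambda\in\{1/2,1\}$, the process $z^\lambda=y+\lambda(z-y)$ is $\set Z$-valued and satisfies \eqref{eq:id} with $e_t=\lambda\Delta z_t$. As $\nabla F_t$ is bounded and Lipschitz,
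\begin{multline*}
\big|F_t(\theta z^\lambda_t+e_t)-F_t(\theta z_t^\lambda)-\lambda\nabla F_t(\theta y_t)^\top\Delta y_t\big|\\
\le C(s\norm{z_t-y_t}+s^2).
\end{multline*}
The expected sum of these errors is at most $E=C(s\sqrt{ND}+Ns^2)$. Taking $\lambda=1/2$ gives $\cost(z^{1/2})\ge V+\Gamma(\Delta)/2-E$. With \eqref{eq:mid}, this yields
\begin{equation}\label{eq:growth}
\cost(z)\ge V+\Gamma(\Delta)+2\mu D-2E.
\end{equation}
Minimizing the right-hand side over $D$ proves (i).

Under the feedback in (ii), the state stays in $\theta\set Z\oplus(\rho_0+s)\set W\subset\set X^\circ$, so $a_t(z_t)=0$. Taking $\lambda=1$ gives $\cost(z)\le V+\Gamma(\Delta)+E$. Comparison with \eqref{eq:growth} gives $2\mu D\le3E$. Hence $D\le CNs^2$ and $E\le CNs^2$.
\end{proof}

A model error of size $s$ changes the optimal cost by $O(s)$, which may be much larger than $\varphi(s)$. The next lemma shows that the cost of inflating the tube can still be compared between the two models, with an error of only $O(s^2)$.

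\begin{lemma}\label{lem:transfer}
If $s_n\le\bar s$ and $\norm{\hat\theta_n-\ts}\le s_n/\beta$, then
\begin{align}
J(\ts,\set Z(\hat\theta_n,1+s_n))&\le J_{\ts}(1)+\hat\varphi_n+Cs_n^2,\label{eq:tr1}\\
\hat\varphi_n&\le\varphi(10s_n)+Cs_n^2.\label{eq:tr2}
\end{align}
\end{lemma}

\begin{proof}
Write $s=s_n$, and let $(\theta_a,\theta_b)$ be $(\hat\theta_n,\ts)$ in either order. Let $\set Z_\rho=\set Z(\theta_a,\rho)$. We claim that, for $\rho\ge1-2s$ and $\nu\ge0$ with $\rho+2\nu\le1+2r$,
\begin{multline}\label{eq:mixed}
J(\theta_b,\set Z_{\rho+\nu})-J(\theta_b,\set Z_\rho)\\
\le\tfrac12\big[J_{\theta_a}(\rho+2\nu)-J_{\theta_a}(\rho)\big]+Cs^2.
\end{multline}
Put $\theta_c=2\theta_b-\theta_a$. All pairs below are admissible, since $\rho-2s\ge1-4\bar s\ge\rho_2$.

Let $y^a$ and $y^c$ be the optimal $N$-step trajectories for $(\theta_a,\set Z_{\rho+2\nu})$ and $(\theta_c,\set Z_\rho)$, started at $0$ and driven by the same noise. By Lemma \ref{lem:sets}(i), their midpoint lies in $\set Z_{\rho+\nu}$. It follows the system $\theta_b$ with perturbation $e_t=\frac14(\theta_a-\theta_c)(y_t^a-y_t^c)$. By \eqref{eq:id}, its cost is at least $NJ(\theta_b,\set Z_{\rho+\nu})-C-Cs\sqrt{ND}$, where $D=D(y^a,y^c)$. Apply \eqref{eq:mid}, use $Cs\sqrt{ND}-\mu D\le CNs^2$, and let $N\to\infty$. This gives
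$$2J(\theta_b,\set Z_{\rho+\nu})\le J_{\theta_a}(\rho+2\nu)+J(\theta_c,\set Z_\rho)+Cs^2.$$
Next apply Lemma \ref{lem:ce}(ii) to $(\theta_b,\set Z_\rho)$ with $\Delta=\pm(\theta_a-\theta_b)$. The linear terms cancel, so
$$J_{\theta_a}(\rho)+J(\theta_c,\set Z_\rho)\le2J(\theta_b,\set Z_\rho)+Cs^2.$$
Adding the last two inequalities proves \eqref{eq:mixed}.

Take $\theta_a=\hat\theta_n$, $\rho=1-s$ and $\nu=2s$. Since $\set Z(\ts,1)\subset\set Z(\hat\theta_n,1-s)$, we have $J(\ts,\set Z_\rho)\le J_{\ts}(1)$, and \eqref{eq:tr1} follows.

Now take $\theta_a=\ts$, $\rho=1-2s$ and $\nu=6s$. By Lemma \ref{lem:sets}(ii), $\set Z(\ts,1+4s)\subset\set Z(\hat\theta_n,1+3s)$ and $\set Z(\hat\theta_n,1-s)\subset\set Z(\ts,1-2s)$. The left side of \eqref{eq:mixed} is therefore at least $\hat\varphi_n$. By convexity of $J_{\ts}$, the bracket on the right is at most $\varphi(10s)+\varphi(2s)$. This proves \eqref{eq:tr2}.
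\end{proof}

\subsection{Regret upper bound}

\begin{theorem}\label{thm:upper}
If $(A,B)$ is controllable, then Algorithm \ref{alg:main} satisfies $\Reg_T\le C\Psi$ for all $T\ge2$ and $0<\delta\le1/T$.
\end{theorem}

\begin{proof}
Let $s_\star$ attain the minimum in \eqref{eq:psi}, and let $n=\lceil C_1\Psi\rceil$ for a large constant $C_1$. Suppose that $n<T$ and that both events of Lemma \ref{lem:iv} hold. Since $n\ge C_1L/s_\star^2$, we have $s_n\le\min\{\bar s,s_\star/10\}$. By \eqref{eq:tr2},
$$T(\hat\varphi_n+s_n^2)\le T\varphi(s_\star)+CTs_\star^2\le n.$$
Thus $\tau\le n$. As $\tau\le T$ always, it follows that $\EE\tau\le C\Psi+2\delta T\le C\Psi$.

Now condition on the history at time $\tau$. Suppose that $\tau<T$ and $\norm{\hat\theta_\tau-\ts}\le s_\tau/\beta$, and let $N=T-\tau$. Both $(\hat\theta_\tau,\hat{\set Z})$ and $(\ts,\hat{\set Z})$ are admissible. Also $x_\tau\in\set X^\circ$, because $z_{\tau-1}\in\set Z_0\subset\hat{\set Z}$. Apply both parts of Lemma \ref{lem:ce} with $\theta=\hat\theta_\tau$ and $\Delta=\ts-\hat\theta_\tau$. They show that the applied feedback is within $CNs_\tau^2$ of optimal for $(\ts,\hat{\set Z})$. By Lemma \ref{lem:value}(i), \eqref{eq:tr1} and \eqref{eq:stop}, its expected cost is at most
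\begin{align*}
&NJ(\ts,\hat{\set Z})+C+CNs_\tau^2\\
&\quad\le NJ_{\ts}(1)+C+CT(\hat\varphi_\tau+s_\tau^2)\le NJ_{\ts}(1)+C\tau.
\end{align*}
The first $\tau$ steps cost at most $C\tau$. The estimation bound fails with probability at most $\delta$, and trajectories are always bounded, so failure contributes at most $C\delta T\le C$.
\end{proof}

\subsection{Regret lower bound}

Call a controller \emph{stopped} if it switches permanently to $u=Kx$ the first time its proposed pair lies outside $\set C$. Stopping a $\delta$-safe controller preserves $\delta$-safety, makes its trajectories uniformly bounded, and increases its regret by at most $C\delta T$.

A violation may take many steps to force, and a sequence fixed in advance cannot respond to random inputs. It is therefore not obvious that a $\delta$-safe controller must stay near the maximal invariant set. The next lemma proves this by averaging over the seed.

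\begin{lemma}\label{lem:cert}
Run a stopped $\delta$-safe controller on $\theta\in\Theta_0$, with a $\set W$-valued disturbance process independent of $\xi$. For all $t\ge0$ and $\eta\in(0,1)$,
$$\PP\big[\dist(z_t,\set Z(\theta,1))>C\eta\big]\le C\delta\eta^{-(d+1)},$$
where $C$ does not depend on $\theta$, $t$ or the disturbance.
\end{lemma}

\begin{proof}
We may assume $\delta>0$ and condition on $w_0,\dots,w_{t-1}$. Partition the bounded range of $z_t$ into at most $C\eta^{-d}$ cells of diameter at most $\eta$. The cells of probability below $\delta/\eta$ have total probability at most $C\delta\eta^{-(d+1)}$. We show that every other cell lies within $C\eta$ of $\set Z(\theta,1)$.

Let $\set A$ be the set of seeds for which $z_t$ falls in such a cell. For each deterministic continuation $\omega=(w_t,w_{t+1},\dots)$ in $\set W$ and each $i\ge t$, define $\bar z_i(\omega)=\EE[z_i\mid\xi\in\set A]$. This depends only on $w_t,\dots,w_{i-1}$, and $\bar x_{i+1}=\theta\bar z_i+w_i$. The set $\set Y$ of all these points thus satisfies $\theta\set Y\oplus\set W\subset\Pi\set Y$. Moreover, $\PP[z_i\notin\set C\mid\xi\in\set A]\le\eta$ for each $\omega$. By boundedness and convexity, $\set Y\subset(1+C_2\eta)\set C$ for a constant $C_2$.

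Let $\lambda=\min\{1,C_2\eta/r\}$. By Assumption \ref{ass:tube}, the set $(1-\lambda)\set Y\oplus\lambda\set Z_0$ lies in $\set C$ and is $(\theta,1)$-invariant. Hence $(1-\lambda)\bar z_t\in\set Z(\theta,1)$. Every point of the cell is within $\eta$ of $\bar z_t$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There are positive constants $c,C,T_0,s_1$ such that the following hold for $T\ge T_0$.

(i) If $(d+4)\log T\le L\le T$, every $\delta$-safe controller satisfies
$$\Reg_T\ge c\Psi-C\sqrt{TL}.$$

(ii) Every $0$-safe controller satisfies
$$\Reg_T\ge T\varphi(s_1)-C\sqrt T.$$
\end{theorem}

\begin{proof}
We may assume that the controller is stopped. We first prove (i). For $\theta\in\Theta_0$, let $\set E(\theta)$ be the event that $\dist(z_t,\set Z(\theta,1))\le C/\sqrt T$ for all $t<T$, with $C$ from Lemma \ref{lem:cert}. On the system $\theta$, under any disturbance covered by that lemma, this event fails with probability at most
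\begin{equation}\label{eq:fail}
C\delta T^{(d+3)/2}\le e^{-L/2}.
\end{equation}

Let $\PP$ be the law of $(\xi,x_0,\dots,x_T)$ for $\ts$ and the nominal noise. Expectations below are under $\PP$. We use Lemma \ref{lem:value} for the system $\ts$ and the set $\set Z=\set Z(\ts,1)$, with $N=T$, and we put $V=V^T(0)$. By \eqref{eq:fail},
\begin{equation}\label{eq:near}
\EE\sum_{t<T}\dist(z_t,\set Z)\le C\sqrt T.
\end{equation}
With \eqref{eq:id}, this gives $\Reg_T\ge-C\sqrt T$. Define
$$\bar R=\max\{\Reg_T,0\}+\sqrt{TL},\qquad\epsilon^2=\gamma L/\bar R,$$
where $\gamma\in(0,1/2)$ is a small constant to be chosen. Then $\epsilon^2\le\gamma$ and $\epsilon^2T\le\bar R$. The constants in Steps 1--3 do not depend on $\gamma$.

\emph{Step 1: a disturbance that imitates the oracle.} Let $\theta'=(1+\epsilon)\ts$, which lies in $\Theta_0$ for small $\gamma$. Let $\upsilon$ be the uniform density on $\rho_1\set W$, and let $p'=(1-\epsilon^4)p+\epsilon^4\upsilon$. Draw $v_0,\dots,v_{T-1}$ i.i.d.\ from $p'$, independently of $\xi$, and simulate the optimal controller for $\ts$:
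\begin{equation}\label{eq:ghost}
\tilde x_0=0,\quad y_t=(\tilde x_t,\kappa_t(\tilde x_t)),\quad\tilde x_{t+1}=\ts y_t+v_t.
\end{equation}
The simulated state stays in $\set X^\circ$. Set $w'_t=v_t-\epsilon\ts y_t$ for $t<T$, and $w_t'=0$ afterwards. This process is independent of $\xi$, and it is $\set W$-valued for small $\gamma$. Let $\PP'$ be the law of $(\xi,x_0,\dots,x_T)$ for the system $\theta'$ driven by $w'$. Under $\PP'$,
\begin{equation}\label{eq:alt}
x_{t+1}=\ts z_t+e_t+v_t,\qquad e_t=\epsilon\ts(z_t-y_t).
\end{equation}

Equations \eqref{eq:ghost} and \eqref{eq:alt} determine $v_0,\dots,v_{t-1}$, $y_t$ and $e_t$ recursively from $(\xi,x_0,\dots,x_t)$. We use the same recursion to define them under $\PP$, where it gives $v_t=w_t-e_t$. For small $\gamma$, induction shows that $\norm{e_t}\le C\epsilon$, $v_t\in\rho_1\set W$ and $\tilde x_t\in\set X^\circ$. The recursion is thus well defined under $\PP$ as well.

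\emph{Step 2: only deviations from the oracle are informative.} Given the history, $x_{t+1}-\ts z_t$ has density $p$ under $\PP$, and density $q=p'(\cdot-e)$ under $\PP'$, where $e=e_t$. Put $p_e=p(\cdot-e)$. Since $p^{1/3}$ is bounded and Lipschitz,
$$(p-p_e)^2\le C\norm e^2(p_e^{4/3}+\norm e^4)\le C\norm e^2(p_e+\epsilon^4).$$
The set $e+\rho_1\set W$ contains the support of $p$. On this set, $q\ge c(p_e+\epsilon^4)$ and $|p_e-q|\le C\epsilon^4$. Therefore
$$\KL(p\|q)\le\int_{e+\rho_1\set W}\frac{(p-q)^2}q\le C(\norm e^2+\epsilon^4).$$
With $D=D(z,y)$, the chain rule gives
\begin{equation}\label{eq:kl}
\KL(\PP\|\PP')\le C\epsilon^2(D+\epsilon^2T).
\end{equation}

\emph{Step 3: deviations are bounded by the regret.} Under $\PP$, the process $y$ follows $\ts$ with perturbation $-e_t$, and $a_t(y_t)=0$. The midpoint of $y$ and $z$ has perturbation $-e_t/2$, and its distance to $\set Z$ is at most $\dist(z_t,\set Z)$. By \eqref{eq:id} and \eqref{eq:near},
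\begin{align*}
\cost(y)&\le V+C\epsilon\sqrt{TD},\\
\cost((z+y)/2)&\ge V-C\epsilon\sqrt{TD}-C\sqrt T.
\end{align*}
Also $\cost(z)\le V+\bar R+C$ by Lemma \ref{lem:value}(i). Then \eqref{eq:mid} gives $\mu D\le C\bar R+C\epsilon\sqrt{TD}$, so $D\le C(\bar R+\epsilon^2T)\le C\bar R$. By \eqref{eq:kl}, $\KL(\PP\|\PP')\le C\gamma L$. We fix $\gamma$ so small that this is at most $L/8$.

\emph{Step 4: the controller keeps a margin.} Let $\set E'=\set E(\theta')$. Every event $\set B$ satisfies
$$\PP[\set B]\log(1/\PP'[\set B])\le\KL(\PP\|\PP')+\log2.$$
Apply this to the complement of $\set E'$ and use \eqref{eq:fail}. For large $T_0$ we get $\PP[\set E']\ge1/2$.

Put $s=r\epsilon$. On $\set E'$, Lemma \ref{lem:sets}(iii) places every $z_t$, $t<T$, within $C/\sqrt T$ of $\set Z(\ts,1+s)$. Apply \eqref{eq:id} to $z$ with no perturbation, once for $\set Z(\ts,1)$ and once for $\set Z(\ts,1+s)$. Calling the martingale terms $\set M$ and $\set M'$, we obtain
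\begin{align*}
\sum_{t<T}\ell(z_t)&\ge TJ_{\ts}(1)-C\sqrt T-|\set M|&&\text{on }\set E(\ts),\\
\sum_{t<T}\ell(z_t)&\ge TJ_{\ts}(1+s)-C\sqrt T-|\set M'|&&\text{on }\set E'.
\end{align*}
The cost is nonnegative, and $\set E(\ts)$ fails with probability at most $1/T$. Taking expectations gives
\begin{equation}\label{eq:margin}
\Reg_T\ge\PP[\set E']\,T\varphi(s)-C\sqrt T.
\end{equation}
Hence $T\varphi(s)\le C\bar R$. Also $L/s^2=\bar R/(\gamma r^2)$ and $Ts^2\le\bar R$. It follows that $\Psi\le C\bar R$. Since $\bar R\le\Reg_T+C\sqrt{TL}$, this proves (i).

For (ii), repeat Steps 1 and 2 with $\epsilon=\sqrt\gamma$, and put $s_1=r\epsilon$. Lemma \ref{lem:cert} gives $\PP[\set E(\ts)]=\PP'[\set E']=1$. The divergence in \eqref{eq:kl} is finite, so $\PP[\set E']=1$, and \eqref{eq:margin} applies.
\end{proof}

For controllable systems, Theorems \ref{thm:safe}--\ref{thm:lower} together give
\begin{equation}\label{eq:main}
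\inf_{\delta\text{-safe}}\max\{\Reg_T,0\}+\sqrt{TL}\ \asymp\ \Psi
\end{equation}
throughout the range of Theorem \ref{thm:lower}(i). In the following cases the additive term is negligible.

\begin{corollary}\label{cor:rates}
Let $(A,B)$ be controllable, and suppose that $\varphi(s)\asymp s^\alpha$ as $s\downarrow0$, with $1\le\alpha<2$. For large $T$ and $(d+4)\log T\le L\le cT$,
$$\inf_{\delta\text{-safe}}\Reg_T\asymp T^{2/(2+\alpha)}L^{\alpha/(2+\alpha)}.$$
Every $0$-safe controller, and hence every safe deterministic one, has $\Reg_T\ge cT$ for large $T$. The hypothesis on $\varphi$ holds with $\alpha=1$ whenever the slack in $\set W$ has a cost, that is, whenever $J_{\ts}(\rho)<J_{\ts}(1)$ for some $\rho\in(\rho_0,1)$.
\end{corollary}

\begin{proof}
The minimum in \eqref{eq:psi} has the stated order, attained at $s\asymp(L/T)^{1/(2+\alpha)}$. The ratio $\sqrt{TL}/\Psi$ is then of the order of a positive power of $L/T$, so it is small for $L\le cT$. The second claim is Theorem \ref{thm:lower}(ii). For the last claim, convexity gives $\varphi(s)\ge s\,[J_{\ts}(1)-J_{\ts}(\rho)]/(1-\rho)$.
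\end{proof}

\subsection{Unknown noise density}

The lower bound allows the controller to know $p$. In the case $\alpha=1$, this knowledge is worth at most a polylogarithmic factor.

\begin{theorem}\label{thm:unknown}
For $T\ge2$ and $0<\delta\le1/T$, there is a $\delta$-safe controller that uses neither $p$ nor $\rho_0$ and that satisfies $\Reg_T\le CT^{2/3}L^{1/3}\log^2T$ whenever $(A,B)$ is controllable.
\end{theorem}

\begin{proof}
We first show that, uniformly over admissible pairs,
\begin{equation}\label{eq:geo}
V^{j+1}-V^j\le J(\theta,\set Z)+Ce^{-cj}\quad\text{on }\set X.
\end{equation}
Let $G^j=V^{j+1}-V^j$. By monotonicity of \eqref{eq:dp}, $\inf G^j$ is nondecreasing in $j$ and $\sup G^j$ is nonincreasing. In particular, $\inf G^j\le J(\theta,\set Z)$.

Fix $j\ge m$ and $x,x'\in\set X$. Let $y$ be the optimal $j$-step trajectory from $x$, and let $y'$ be the optimal $(j+1)$-step trajectory from $x'$, driven by the same noise. Denote their states by $x_i$ and $x_i'$. Using the first $i\le j$ steps of each in the problem with the other horizon gives
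$$G^j(x)\le\EE G^{j-i}(x_i),\qquad G^j(x')\ge\EE G^{j-i}(x'_i).$$
By Lemma \ref{lem:value}(i), each trajectory costs at most $mJ(\theta,\set Z)+C$ over the first $m$ steps, while their midpoint costs at least $mJ(\theta,\set Z)-C$. By \eqref{eq:mid}, $\EE\norm{y_i-y_i'}\le C/\sqrt m$ for some $i<m$. Since $p$ is Lipschitz with compact support, the laws of $x_{i+1}$ and $x'_{i+1}$ are within $C/\sqrt m$ in total variation. For a large constant $m$, this yields $\osc G^j\le\frac12\osc G^{j-m}$, and \eqref{eq:geo} follows.

We now define the controller. Let $n=\lceil T^{2/3}L^{1/3}\rceil$ and $H=\lceil\log^2T\rceil$. Apply $u_t=Kx_t+\zeta_t$ for $2n$ steps. If $2n\ge T$ or $s_n>r$, use $u=Kx$ afterwards. Otherwise, let $\hat{\set Z}=\set Z(\hat\theta_n,1+s_n)$. For $n\le i<2n$, let $\hat w_i$ be the projection of $x_{i+1}-\hat\theta_nz_i$ onto $\set W$. Compute $\hat V^j$ from \eqref{eq:dp} for $(\hat\theta_n,\hat{\set Z})$, with the empirical law of the $\hat w_i$ in place of $p$. From time $2n$ on, apply the input that attains $\hat V^{H+1}(x_t)$, with the same fallback as in Algorithm \ref{alg:main}. The proof of Theorem \ref{thm:safe} shows that this controller is $\delta$-safe.

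The regret bound is trivial if $L\ge cT$. Otherwise $2n<T$, and Lemma \ref{lem:iv} gives, with probability at least $1-2\delta$,
$$\beta\norm{\hat\theta_n-\ts}\le s_n\le C\sqrt{L/n}\le\bar s.$$
Condition on a history up to time $n$ with this property, and let $V^j$ be the value functions of $(\ts,\hat{\set Z})$. For $z\in\hat{\set Z}$, we have $\hat\theta_nz+\hat w_i\in\ts z+w_i+2s_n\set W\subset\set X^\circ$, and $V^j$ is $C$-Lipschitz on $\set X^\circ$. The variables $w_n,\dots,w_{2n-1}$ are independent of the conditioning. Apply Hoeffding's inequality on a $1/n$-net of $\hat{\set Z}$. With probability at least $1-\delta$, for all $j\le H$ and $z\in\hat{\set Z}$,
$$\Big|\frac1n\sum_iV^j(\hat\theta_nz+\hat w_i)-\EE V^j(\ts z+w)\Big|\le\eta,$$
where $\eta=C\sqrt{L/n}$. By induction, $|\hat V^j-V^j|\le j\eta$ for $j\le H+1$. The applied pairs therefore satisfy
$$\ell(z_t)+\EE_wV^H(\ts z_t+w)\le V^{H+1}(x_t)+2(H+1)\eta.$$
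Insert \eqref{eq:geo} and sum over $t$, using $\osc V^H\le C$. By Lemma \ref{lem:sets}(ii), $J(\ts,\hat{\set Z})\le J_{\ts}(1+2s_n)\le J_{\ts}(1)+Cs_n$. Adding the excitation phase and the failure events gives
$$\Reg_T\le C\big(n+TH\sqrt{L/n}+Te^{-cH}+\delta T\big),$$
which is the claimed bound.
\end{proof}

\section{An Example}

The following family shows that all the rates in Corollary \ref{cor:rates} occur, for a fixed system and noise. In this section, subscripts denote coordinates.

Let $d_x=2$, $d_u=3$, $A=0$ and $B=[I_2\ 0]$, and let $Q,R$ be identity matrices. Let $\set W=[-2,2]^2$ and $p(w)\propto(1-w_1^2)_+^3(1-w_2^2)_+^3$. For $q\in(1,\infty)$ put $f(x)=|(x-1/2)/5|^q$, and for $q=\infty$ put $f=0$. The convex set $\set C$ is given by
\begin{gather*}
|x_1|\le4,\quad|x_2|\le3,\\
|u_1|\le1/4,\quad|u_2|\le2,\quad|u_3|\le100,\\
u_3\ge12x_1-2+f(x_1),\qquad u_2+u_3\ge12x_1-1.
\end{gather*}
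It is a polytope when $q=\infty$. Take $Kx=(0,0,12x_1)$ and $\set S=[-3,3]\times[-5/2,5/2]$. Since $f<1$ on $[-4,4]$, the pairs $(x,Kx)$ with $x\in\set S$ lie in the interior of $\set C$. Assumptions \ref{ass:prior}--\ref{ass:noise} thus hold with $\rho_0=1/2$, a small $r$, and a small ball $\Theta_0$ around $\ts$. The system is controllable.

\begin{proposition}\label{prop:example}
In this example, $\varphi(s)\asymp s^{1+1/q}$ as $s\downarrow0$. Hence every number in $(1/2,2/3]$ occurs as the exponent of $T$ in Corollary \ref{cor:rates}.
\end{proposition}

\begin{proof}
For $0\le s<1/2$, the bound on $x_2$ forces $|u_2|\le1-2s$ on $\set Z(\ts,1+s)$. The pairs in $\set C$ that obey this bound form an invariant set, so they make up $\set Z(\ts,1+s)$. Define
\begin{multline*}
\psi_s(x)=\min\{2a^2+b^2:\ |a|\le1-2s,\ |b|\le100,\\
b\ge12x-2+f(x),\ a+b\ge12x-1\}.
\end{multline*}
The expected state cost at the next step is $u_1^2+u_2^2+\EE\norm w^2$. Charging it to the current input gives
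$$J_{\ts}(1+s)=\EE\norm w^2+\min_{|v|\le1/4}\big\{2v^2+\EE\psi_s(v+w_1)\big\}.$$
It suffices to show that $\EE(\psi_s-\psi_0)(v+w_1)\asymp s^{1+1/q}$ uniformly in $|v|\le1/4$. Only arguments $|x|\le5/4$ matter.

The minimizer for $\psi_0(x)$ has $0\le a\le1-f(x)$, since otherwise $a$ could be moved toward $0$. Thus $\psi_s(x)=\psi_0(x)$ if $f(x)\ge2s$. In all cases, moving at most $2s$ from $a$ to $b$ gives $\psi_s(x)-\psi_0(x)\le Cs$.

Conversely, suppose that $f(x)\le s$ and $x\ge5/12$. The function $\chi(a)=2a^2+(12x-1-a)^2$ has derivative at most $-2$ for $a\le1$, so $\psi_s(x)\ge\chi(1-2s)$. The pair $(1-s,12x-2+s)$ is feasible for $\psi_0(x)$ and costs $\chi(1-s)$. Hence $\psi_s(x)-\psi_0(x)\ge2s$.

The density of $v+w_1$ is bounded, and it is bounded below near $1/2$. So for $x=v+w_1$, the events $\{f(x)<2s\}$ and $\{f(x)\le s,\ x\ge5/12\}$ both have probability of order $s^{1/q}$.
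\end{proof}

\section{Conclusions}

Under a conservative disturbance bound, a controllable system can be learned while the constraints hold, with high probability, for every fixed disturbance sequence. Under Assumptions \ref{ass:prior}--\ref{ass:noise}, and in the range of $\delta$ of Theorem \ref{thm:lower}, formula \eqref{eq:main} gives the price at each such system. When the slack in the bound has a cost, randomization is necessary for sublinear regret, and the price is of order $T^{2/3}\log^{1/3}(1/\delta)$. In that case, the $\sqrt T$ regret suggested in \cite{tranos22} is incompatible with this stronger form of safety.

Several questions remain open. When $\varphi(s)=O(s^2)$, our results give regret $O(\sqrt{TL})$ but do not identify its exact order. The lower bound uses the regularity of the density and a polynomially small $\delta$. Disturbances that depend on the controller's random inputs are not covered. Finally, it would be useful to know which tractable tube parametrizations can replace the maximal invariant sets without changing the rate.

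\end{document}
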